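# Normalized k-Cuts in Close-to-Linear Time for Every k

Claude

*Autonomous unpublished manuscript*

## Abstract

The $O(\sqrt{\log n\log k})$ guarantees known for $k$-way graph partitioning come from semidefinite programs, while fast solvers for normalized cut have much weaker guarantees or none. We show that this ratio is attainable in close-to-linear time. For every fixed $\varepsilon>0$, a randomized algorithm preprocesses an undirected graph with polynomially bounded integer weights in time $O(m^{1+\varepsilon})$. Given any $2\le k\le n$, it then returns in time $O(n)$ a partition into exactly $k$ clusters whose normalized cut is, with high probability, within a factor $O_\varepsilon(\sqrt{\log n\log k})$ of the optimum. This extends Sherman's theorem for sparsest cut from two clusters to any number.

The analysis also shows that the optimal normalized $k$-cut equals the sum of the first $k$ multiway conductances up to a constant factor. Consequently, the expander hierarchy of a fully dynamic unweighted graph maintains $n^{o(1)}$-approximate optimal values for all $k$ at once.

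## 1 Introduction

Normalized cut [24] is a standard objective for graph clustering. It asks for a partition of the vertices into $k$ clusters that minimizes the sum of their *conductances*, where the conductance of a cluster is the weight of the edges leaving it divided by its volume. The graphs of interest are large, and the right value of $k$ is often unknown. One would therefore like a single computation, in about linear time, that gives provably good clusterings for all $k$.

For $k=2$, speed and quality are compatible. Arora, Rao and Vazirani [3] obtain an $O(\sqrt{\log n})$-approximation by semidefinite programming, and Sherman [23] matches it with $n^\varepsilon$ maximum flow computations.

For larger $k$, Hanauer, Henzinger, Münk, Räcke and Vötsch [13] propose to build an expander hierarchy by random walks and to cut the resulting tree. Their solver performs very well in experiments and serves all $k$ from one tree. However, they state an approximation guarantee only for $k=2$, and for larger $k$ they treat the tree heuristically. Better trees would close only part of the gap, because a tree that represents all cuts must in general distort some of them by $\Omega(\log n)$ [12].

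**Contributions.** We give a randomized $O_\varepsilon(\sqrt{\log n\log k})$-approximation for normalized $k$-cut that runs in time $O(m^{1+\varepsilon})$, for any fixed $\varepsilon>0$ and polynomially bounded integer weights. The time bound does not depend on $k$, the number of clusters is exact, and one run serves all $k$. The same guarantee holds for finding $k$ disjoint sets of small maximum conductance. The ratio is $O(\log n)$ for every $k$ and $o(\log n)$ whenever $k=n^{o(1)}$.

The algorithm does not use the chaining of matchings on which Sherman's proof rests. We cover all pairs of embedded vertices by about $n^\varepsilon$ set-to-set commodities, which lets us solve the underlying multicommodity flow problem within a constant factor. We then round its dual with shortest path computations alone.

We also give the expander hierarchy a guarantee for every $k$. In an unweighted graph under edge updates, it maintains the optimal value within a factor $n^{o(1)}$.

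## 2 Related Work

Louis and Makarychev [21] round a semidefinite program to obtain $(1-\delta)k$ clusters whose maximum conductance is within $O_\delta(\sqrt{\log n\log k})$ of the optimum for $k$ clusters. Their work, which builds on orthogonal separators [8], is the closest to ours in approximation ratio. Sherman [23] is the closest in running time.

Lee, Oveis Gharan and Trevisan [19] bound the $k$-way conductance in terms of the $k$-th Laplacian eigenvalue $\lambda_k$. Li [20] proves the sharp bound $O(\sqrt{\lambda_k\log(k+1)})$ with exactly $k$ sets, using minimum-cut improvement among other tools. Because of the square root, such bounds give no polylogarithmic ratio.

Daneshgar and Javadi [9] show that $k$-way conductance is tractable on weighted trees, while normalized cut is NP-hard there. Tree cut sparsifiers of quality $O(\log^2n\log\log n)$ can be built in near-linear time [1, 14]. Quality $O(\log^{3/2}n\log\log n)$ takes time $\tilde O(m+n^{1+\varepsilon})$ [15], and quality $O(\log n\sqrt{\log\log n})$ takes polynomial time [12]. Within our time bound and for general $k$, the best ratio we can derive for $k$-way conductance from these works is $O(\log^{3/2}n\log\log n)$.

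Several of our ingredients are borrowed. The primal-dual scheme and its flow problem follow Arora and Kale [2], and bounding the eigenvalues of the weight matrix to track $k$ directions follows Warmuth and Kuzmin [26]. Indyk [16] detects far pairs with $n^\varepsilon$ random projections. Leighton et al. [10] reduce multicommodity flow to minimum-cost flow.

Our rounding labels a point by the best of several Gaussians, as in [17], and handles vector lengths in the spirit of [19]. It uses the concentration of a Gaussian maximum over a metric ball, which also drives the exposition of [3] in [4]. Our trimming step is the cut improvement of Lang and Rao [18], used much as Saranurak and Wang [22] use trimming.

## 3 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, $m$ edges and no isolated vertices. Each vertex has a *volume* $\operatorname{vol}(v)$. Usually this is its weighted degree, but we do not need that. Weights and volumes are positive integers bounded by $n^{O(1)}$.

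We write $w(S,S')$ for the weight between disjoint sets. The *border* of $S$ is $\partial(S)=w(S,V\setminus S)$, and the conductance of $S\ne\emptyset$ is $\Phi(S)=\partial(S)/\operatorname{vol}(S)$. Define
$$\theta_k=\min_{\text{partitions }S_1,\dots,S_k}\ \sum_i\Phi(S_i),\qquad \rho_k=\min_{\text{disjoint }S_1,\dots,S_k}\ \max_i\Phi(S_i),$$
where all sets are non-empty and $\rho_k=\infty$ if there are fewer than $k$ vertices. Sorting the clusters of an optimal partition by conductance shows that $\sum_{i\le k}\rho_i\le\theta_k$.

The graph $G\{A\}$ is the subgraph induced by $A$, with volumes unchanged. We write $\partial_A$ and $\Phi_A$ for its borders and conductances.

Real arithmetic and Gaussian samples have unit cost, and w.h.p. means with probability $1-n^{-c}$ for any desired constant $c$. An exact minimum-cost flow with $m'$ arcs and integer data bounded by $n^{O(1)}$ takes time $m'^{1+o(1)}\operatorname{polylog}n$ [6, 7]. An optimal dual solution follows from one shortest path computation with negative lengths, which takes near-linear time [5].

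**Definition (Linked set).** A set $A$ is *$\tau$-linked* if $w(S,V\setminus A)\le w(S,A\setminus S)+\tau\operatorname{vol}(S)$ for all $S\subseteq A$.

For a $\tau$-linked set $A$ and $\emptyset\ne S\subseteq A$, this gives
$$\Phi(S)\le2\Phi_A(S)+\tau,\qquad\text{and in particular}\qquad\Phi(A)\le\tau.\tag{1}$$

To *$\tau$-trim* $A$ is to replace it by the largest $A'\subseteq A$ that maximizes $\tau\operatorname{vol}(A')-\partial(A')$. This takes one minimum cut computation on the edges incident to $A$.

**Lemma 1 (Trimming).** *The set $A'$ is $\tau$-linked, and it is non-empty if $\Phi(A)\le\tau$. Every subset $S$ of $Z=A\setminus A'$ satisfies*
$$\tau\operatorname{vol}(S)+w(S,A')\le w(S,V\setminus A)+w(S,Z\setminus S).\tag{2}$$

*Proof.* Comparing $A'$ with $A'\setminus S$ gives linkedness, and comparing it with $A'\cup S$ gives (2). If $\Phi(A)\le\tau$, then either the maximum is positive or $A$ itself attains it. ∎

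## 4 Finding k Low Conductance Sets

The following theorem is our main result.

**Theorem 1 (Normalized Cut).** *Fix $\varepsilon>0$. A randomized algorithm preprocesses a graph with polynomially bounded positive integer weights and volumes in time $O(m^{1+\varepsilon})$ so that the following holds w.h.p. Given any $2\le k\le n$, it returns in time $O(n)$*

1. *a partition into $k$ non-empty clusters with normalized cut value $O_\varepsilon(\sqrt{\log n\log k})\cdot\theta_k$, and*
2. *$k$ disjoint sets, each of conductance $O_\varepsilon(\sqrt{\log n\log k})\cdot\rho_k$.*

Its core is a cut procedure that may miss a quarter of the sets. From now on $0<\varepsilon<1$, and $\phi$ is a power of two between $n^{-O(1)}$ and $n^{O(1)}$. Put $\alpha_k=C_\varepsilon\sqrt{\log n\log k}$ for a sufficiently large constant $C_\varepsilon$.

**Theorem 2 (Cut Procedure).** *Let $H$ be an induced subgraph of $G$ with $m_H$ vertices and edges in total, and let $2\le k\le n$. In time $m_Hn^{2\varepsilon+o(1)}$, the cut procedure w.h.p. either*

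1. *correctly reports that $\rho_k(H)>\phi$, or*
2. *returns more than $3k/4$ disjoint sets of conductance at most $\alpha_k\phi$ in $H$.*

We describe the procedure next and prove Theorem 2 in Appendix A. Section 4.2 recovers the missing sets, and Section 5 completes the proof of Theorem 1.

### 4.1 The Cut Procedure

The procedure collects demand graphs $F$ that can be routed in $H$. A scaled sum $M$ of their Laplacians $L_F$ describes a continuous-time random walk. In place of its heat kernel $e^{-M}$ we use
$$W=(I+e^{M-sI})^{-1},$$
whose eigenvalues lie between 0 and 1. The shift $s$ keeps the trace close to $k$, so the weight of $W$ is spread over at least about $k$ slowly mixing directions.

A random projection of $W^{1/2}$ gives a vector $y_u$ for each vertex. We call $\nu(u)=\operatorname{vol}(u)\|y_u\|^2$ the *mass* of $u$. The *flow step* tries to route much demand between distant vectors. If it fails, it returns edge lengths, which we round to low conductance sets.

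Below, $D$ is the diagonal matrix of volumes, $\Lambda=O_\varepsilon(1)$ is fixed in the appendix, and $T=\lceil2\Lambda(\ln n+1)\rceil$.

**Algorithm 1: Cut Procedure $(H,k,\phi)$**

1. If $H$ has fewer than $k$ vertices, go to Step 4.
2. Set $M\gets0$ and $s\gets-\ln n$.
3. Repeat $T$ times:
   - Compute the vectors $y_u$. While their total mass is below $0.96k$, raise $s$ by $0.01$ and recompute them.
   - Run the flow step. If it returns lengths, round them and return the resulting sets.
   - Otherwise it returns a demand graph $F$. Add $B_F=D^{-1/2}L_FD^{-1/2}/(2\Lambda\phi)$ to $M$.
4. Report $\rho_k(H)>\phi$.

### 4.2 Peeling Expanders

Recursing into the returned sets would lose a factor at each level. Instead, we try to split each set once, and keep only those that turn out to be expanders.

**Lemma 2.** *Given $k\ge2$ and $\phi$, in time $mn^{2\varepsilon+o(1)}$ we can w.h.p. either correctly report $\rho_k>\phi$ or find $k$ disjoint sets of conductance at most $20\alpha_k\phi$.*

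*Proof.* Let $\tau=2\alpha_k\phi$. Start with $R=V$ and $\mathcal Y=\emptyset$. Each round sets $r=k-|\mathcal Y|$ and proceeds as follows.

1. If $r\le0$, return $\mathcal Y$. Otherwise, if $R=\emptyset$, report $\rho_k>\phi$. Otherwise, if $r=1$, return $\mathcal Y\cup\{R\}$.
2. Run the cut procedure on $(G\{R\},r,2\phi)$. If it reports a lower bound, report $\rho_k>\phi$. Otherwise $\tau$-trim each returned set within $G\{R\}$.
3. For each trimmed set $Y$, run the cut procedure on $(G\{Y\},2,2\phi)$. Call $Y$ *split* if at least two sets are returned. Otherwise $\rho_2(G\{Y\})>2\phi$.
4. If at least $r/4$ sets are split, return $\mathcal Y$, the unsplit sets, and two returned subsets of each split set.
5. Otherwise move the unsplit sets from $R$ to $\mathcal Y$, and $4\tau$-trim what remains of $R$ within $G$.

Step 4 returns at least $k$ sets, and surplus sets can always be dropped. Step 5 adds more than $r/2$ sets, so there are $O(\log k)$ rounds. The calls in Step 3 are on disjoint subgraphs, which gives the time bound.

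The set $R$ is always $4\tau$-linked in $G$. By (1), each set produced in a round has conductance at most $3\tau$ in $G\{R\}$, and hence at most $10\tau$ in $G$.

It remains to justify the reports. Let $R_t$ be the set $R$ at the start of round $t$, and let $Z_t$ be the part trimmed away in Step 5 of that round. Let $Z$ be the union of the $Z_t$ so far. We claim that
$$\operatorname{vol}(X\cap Z)\le\operatorname{vol}(X)/2\qquad\text{whenever }\Phi(X)\le\phi.\tag{3}$$

Apply (2) with parameter $4\tau$ to each set $X\cap Z_t$, and sum over $t$. An edge counted on the right leads from $X\cap Z_t$ to one of three places.

- It leads to $X\cap Z_{t'}$ with $t'<t$. Then it also appears on the left, in $w(X\cap Z_{t'},R_{t'+1})$, and cancels.
- It leads out of $X$. These edges weigh at most $\partial(X)$ in total.
- It leads to $X\cap Y$ for a set $Y$ that joined $\mathcal Y$ in a round $t'\le t$. Since $Y$ is $\tau$-linked in $G\{R_{t'}\}$, all such edges for this $Y$ together weigh at most $w(X\cap Y,Y\setminus X)+\tau\operatorname{vol}(X\cap Y)$.

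Therefore $4\tau\operatorname{vol}(X\cap Z)\le2\partial(X)+\tau\operatorname{vol}(X)\le2\tau\operatorname{vol}(X)$, which proves (3).

At the start of a round, the sets $U\in\mathcal Y\cup\{R\}$ partition $V\setminus Z$. By (3),
$$\sum_U\partial_U(X\cap U)\le\partial(X)\le2\phi\sum_U\operatorname{vol}(X\cap U).$$
So some non-empty piece $X\cap U$ has conductance at most $2\phi$ in $G\{U\}$.

Suppose there are $k$ disjoint sets $X$ with $\Phi(X)\le\phi$, and choose such a piece for each. Every $Y\in\mathcal Y$ contains at most one piece, so $R$ contains at least $r$. Hence neither Step 1 nor Step 2 reports. ∎

## 5 From Low Conductance Sets to Normalized Cuts

Lemma 2 alone bounds the objective in terms of $k\rho_k$, which can be about $k$ times $\theta_k$. We therefore combine families found at different thresholds.

**Lemma 3 (Exchange).** *Let $\mathcal L$ be a family of disjoint non-empty $\sigma$-linked sets, and let $\mathcal X$ be a family of disjoint sets of conductance at most $\psi$. For $|\mathcal L|\le k\le|\mathcal X|$, there are $k$ disjoint non-empty $(3\psi+2\sigma)$-linked sets, of which at most $2(k-|\mathcal L|)$ are not members of $\mathcal L$.*

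*Proof.* The members of $\mathcal L$ and the complement of their union partition $V$ into cells. For $X\in\mathcal X$, linkedness gives
$$\sum_{\text{cells }C}\partial(X\cap C)\le\partial(X)+2\sum_{Y\in\mathcal L}w(X\cap Y,V\setminus Y)\le3\partial(X)+2\sigma\operatorname{vol}(X).$$
So some piece $X\cap C$ has conductance at most $3\psi+2\sigma$. Trim it with this parameter and call the result a *candidate*.

Adding a candidate from the complementary cell to $\mathcal L$ gains one set. Replacing a member of $\mathcal L$ by $b\ge2$ of the candidates inside it gains $b-1\ge b/2$ sets. These operations achieve every total gain from $0$ to $|\mathcal X|-|\mathcal L|$, with at most two new sets per unit of gain. ∎

Let $\phi_0<1/\operatorname{vol}(V)$ be a power of two of size $n^{-O(1)}$. Put $\phi_j=4^j\phi_0$, up to the first $j$ with $\phi_j\ge\rho_n=\max_v\Phi(\{v\})$. There are $O(\log n)$ thresholds.

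**Lemma 4.** *Suppose that for each $j\ge1$ we have a family $\mathcal X_j$ of disjoint sets of conductance at most $\eta\phi_j$, such that $|\mathcal X_j|\ge i$ whenever $i\le k$ and $\rho_i\le\phi_j$. Then we can construct a partition into $k$ clusters of value at most $96\eta\sum_{i\le k}\rho_i$.*

*Proof.* Let $G$ have $c$ connected components. If $k\le c$, a partition of value 0 is immediate. Otherwise start with the components, which are $0$-linked.

For $j=1,2,\dots$, use Lemma 3 to enlarge the current family to size $\min(k,|\mathcal X_j|)$, unless it is already that large. After step $j$ all members are $6\eta\phi_j$-linked, because $3\phi_j+2\cdot6\phi_{j-1}=6\phi_j$.

Suppose that the size first reaches $i>c$ in step $j$. Then $\rho_i>\phi_{j-1}$, where for $j=1$ we use $\rho_i\ge1/\operatorname{vol}(V)$. We charge to $i$ at most two new sets, each of conductance at most $6\eta\phi_j\le24\eta\rho_i$. The final $k$ sets thus have total conductance at most $48\eta\sum_{i\le k}\rho_i$.

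Add all uncovered vertices to the set of largest volume. Its border is now at most the sum of the other borders, and its volume is at least that of any other set. So the total at most doubles. ∎

*Proof of Theorem 1.* Let $\bar k$ range over $n$ and the powers of two in $[2,n]$. For each $\bar k$ and $j$, binary search with Lemma 2 finds a number $k'\le\bar k$ and $k'$ disjoint sets of conductance at most $20\alpha_{\bar k}\phi_j$, such that $k'=\bar k$ or $\rho_{k'+1}>\phi_j$. These families satisfy Lemma 4 with $\eta=20\alpha_{\bar k}$. We run its construction for $\bar k$ and store the families and candidates of every step. The total time is $mn^{2\varepsilon+o(1)}$, and replacing $\varepsilon$ by $\varepsilon/3$ gives the stated bound.

For a query $k$, take the least $\bar k\ge k$, so that $\alpha_{\bar k}=O(\alpha_k)$. If $k\le c$, use the components. Otherwise only the last selection of candidates and the assignment of uncovered vertices must be redone, which takes time $O(n)$. Part 1 follows from $\sum_{i\le k}\rho_i\le\theta_k$. For part 2, the first family $\mathcal X_j$ with at least $k$ sets has $\phi_j<4\rho_k$. ∎

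Applying Lemma 4 to optimal families, with $\eta=1$, gives a characterization of the optimum.

**Theorem 3 (Sum of Conductances).** *For all $k\le n$,*
$$\sum_{i\le k}\rho_i\le\theta_k\le96\sum_{i\le k}\rho_i.$$

*Solving on the Expander Hierarchy.* Theorem 3 reduces estimating $\theta_k$ to counting disjoint low conductance sets, which is easy on a tree.

**Theorem 4 (Dynamic Graphs).** *For a simple unweighted graph under edge insertions and deletions, with degrees as volumes and isolated vertices ignored, there is a deterministic algorithm with amortized update time $n^{o(1)}$ that, given $k$, returns an $n^{o(1)}$-approximation of the value $\theta_k$ in time $O(\log n)$.*

*Proof.* Goranci, Räcke, Saranurak and Tan [11, Theorem 1.1 and Corollary 1.2] explicitly maintain, deterministically and in this update time, a weighted rooted forest $\mathcal T$ of depth $O(\log n)$ with leaf set $V$. For some $q=n^{o(1)}$ and all $S\subseteq V$,
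$$\partial(S)\le\min\{\partial_{\mathcal T}(U):U\cap V=S\}\le q\,\partial(S).$$
Give inner nodes volume 0. Call a node set $U$ *light* if $\partial_{\mathcal T}(U)<\phi\operatorname{vol}(U)$, and let $N(\phi)$ be the maximum number of disjoint light sets.

If $N(\phi)\ge i$, then $\rho_i<\phi$. Conversely, $\phi>q\rho_i$ implies $N(\phi)\ge i$. Indeed, inclusion-minimal optimal extensions $U,U'$ of disjoint vertex sets are disjoint, since $\partial_{\mathcal T}(U\setminus U')+\partial_{\mathcal T}(U'\setminus U)\le\partial_{\mathcal T}(U)+\partial_{\mathcal T}(U')$.

We compute $N(\phi)$ bottom-up, in the manner of [9]. Let $c_v$ be the weight of the edge from $v$ to its parent, or 0 at a root. Put
$$a(v)=\phi\operatorname{vol}(v)+\sum_{u\text{ child of }v}b(u).$$
Mark $v$ if $a(v)>c_v$. Set $b(v)=-c_v$ if $v$ is marked, and $b(v)=\max(a(v),-c_v)$ otherwise.

Descending from a marked node through unmarked children $u$ with $a(u)>-c_u$ gives a light set, and these sets are disjoint. On the other hand, every light set has a light connected component $U$, say with top node $v$. If $U$ had no marked node, induction would give $\phi\operatorname{vol}(U)-\partial_{\mathcal T}(U)\le a(v)-c_v\le0$. So $N(\phi)$ is the number of marks.

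A change to $\mathcal T$ or to a volume affects only the values on $O(1)$ root paths. We can therefore maintain $N(\phi)$ for all powers of two from below $n^{-2}$ to above $q$. Let $r_i$ be the least such $\phi$ with $N(\phi)\ge i$, replaced by 0 if it is the smallest threshold. Then $\rho_i\le r_i\le2q\rho_i$. By Theorem 3, $96\sum_{i\le k}r_i$ lies between $\theta_k$ and $192q\,\theta_k$, and it can be read off the $O(\log n)$ counts. ∎

## 6 Conclusion

Normalized cut has an $O_\varepsilon(\sqrt{\log n\log k})$-approximation in time $O(m^{1+\varepsilon})$ for all $k$ at once, on graphs with polynomially bounded weights. The result is theoretical: our constants are very large, and the algorithm relies on almost-linear minimum-cost flow. It would be interesting to know whether approximate maximum flows suffice, and whether the same ratio can be maintained under edge updates.

## References

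1. D. Agassy, D. Dorfman, H. Kaplan. Improved tree sparsifiers in near-linear time. Preprint, 2025.
2. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.
3. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
4. B. Barak, D. Steurer. Proofs, beliefs, and algorithms through the lens of sum-of-squares. Lecture notes, 2016.
5. A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.
6. J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
7. L. Chen et al. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
8. E. Chlamtáč, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. *FOCS*, 2006.
9. A. Daneshgar, R. Javadi. On the complexity of isoperimetric problems on trees. *Discrete Appl. Math.*, 2012.
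10. T. Leighton et al. Fast approximation algorithms for multicommodity flow problems. *JCSS*, 1995.
11. G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021. arXiv:2005.02369.
12. M. Hajiaghayi. One tree for all cuts: tight bounds and polynomial-time constructions. arXiv:2612.47002.
13. K. Hanauer, M. Henzinger, R. Münk, H. Räcke, M. Vötsch. Expander hierarchies for normalized cuts on graphs. *KDD*, 2024.
14. M. Henzinger, R. Münk, H. Räcke. An improved quality hierarchical congestion approximator in near-linear time. Preprint, 2025.
15. M. Henzinger, R. Münk, H. Räcke. Better approximation for sparsest cut oracles with balance guarantees. arXiv:2612.34855.
16. P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*, 2003.
17. D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM*, 1998.
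18. K. Lang, S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. *IPCO*, 2004.
19. J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
20. Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.
21. A. Louis, K. Makarychev. Approximation algorithm for sparsest k-partitioning. *SODA*, 2014.
22. T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.
23. J. Sherman. Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. *FOCS*, 2009.
24. J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.
25. D. Sleator, R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.
26. M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

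## A Analysis of the Cut Procedure

Here $V$, $\partial$ and $\Phi$ refer to $H$, while $n$ remains the number of vertices of $G$. We write $\hat y=y/\|y\|$ and fix
$$\delta=10^{-4},\qquad\zeta=\delta\big/\sqrt{100n\max_v\operatorname{vol}(v)}.$$
Lemma 6 provides a constant $\kappa=O(1/\varepsilon)$ that does not depend on $\Lambda$. We let $\Lambda$ be the least power of two above $2000\kappa/\delta^2$.

### Embedding the Walk

**Lemma 5 (Embedding).** *If $0\preceq M\preceq TI$, then $\operatorname{polylog}n$ multiplications by $M$ yield vectors $y_u\in\mathbb R^{O(\log n)}$ such that w.h.p. all $\|y_u\|\le2$ and:*

1. *$|\nu(V)-\operatorname{tr}W|\le0.001\operatorname{tr}W+0.002$.*
2. *For each $u$ with $y_u\ne0$, the vertices $v$ with $\|\hat y_u-\hat y_v\|\le0.1$ have total mass at most $1.05$.*
3. *Every demand graph $F$ with $B_F\preceq I$ satisfies*
$$\operatorname{tr}(WB_F)\ge\frac{0.99}{2\Lambda\phi}\sum_{\{u,v\}}F_{uv}\|y_u-y_v\|^2-\frac{0.001}\Lambda.$$

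The proof is in Section A.1.

### Routing Between Distant Vectors

**Lemma 6 (Flow Step).** *Let $\beta=5\phi k$. In time $m_Hn^{2\varepsilon+o(1)}$ we can w.h.p. find one of the following.*

1. *A demand graph $F$ with $m_Hn^{2\varepsilon+o(1)}$ edges such that $\partial_F(S)\le\partial(S)$ for all $S$, $\deg_F(u)\le\Lambda\phi\operatorname{vol}(u)$ for all $u$, and $\sum F_{uv}\|y_u-y_v\|^2\ge\beta$.*
2. *Lengths $\ell_e\ge0$ and penalties $p_u\ge0$ with $\sum_ew_e\ell_e+\Lambda\phi\sum_u\operatorname{vol}(u)p_u\le\kappa\beta$, such that*
$$p_u+\operatorname{dist}_\ell(u,v)+p_v\ge\|y_u-y_v\|^2\qquad\text{whenever }\|y_u-y_v\|\ge\zeta.$$

*Proof.* We first construct the commodities. Draw $O(n^\varepsilon\log n)$ standard Gaussian vectors $g_i$, and put $\pi_i(u)=\langle g_i,y_u\rangle/\sqrt{\varepsilon\ln n}$. A standard normal variable exceeds $\sqrt{\varepsilon\ln n}$ with probability $\Omega(n^{-\varepsilon})$, and its absolute value is $O(\sqrt{\ln n})$ w.h.p. So for some $b=O(1/\sqrt\varepsilon)$, w.h.p. all pairs satisfy
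$$\|y_u-y_v\|\le\max_i|\pi_i(u)-\pi_i(v)|\le b\|y_u-y_v\|.$$

For each $i$ and each power of two $a\in[\zeta/4,2b]$, give $u$ the color $\lfloor\pi_i(u)/a\rfloor\bmod6$. For each color $c$, create a commodity. Its sources are the vertices of color $c$, its sinks are those of colors $c+2,c+3,c+4$, and its *reward* is $16a^2$ per unit of flow. These $Q=O(n^\varepsilon\log^2n)$ commodities have two properties.

- A source $u$ and a sink $v$ of a commodity have projections at least $a$ apart. Hence its reward is at most $16b^2\|y_u-y_v\|^2$.
- Every pair with $\|y_u-y_v\|\ge\zeta$ is a source-sink pair of a commodity with reward at least $\|y_u-y_v\|^2$. To see this, take the $i$ with the largest gap $|\pi_i(u)-\pi_i(v)|$ and the $a$ for which this gap lies in $[2a,4a)$.

The commodities share $m_H$ resources $j$ with capacities $c_j$. An edge $e$ has capacity $w_e$. A vertex $u$ has capacity $\Lambda\phi\operatorname{vol}(u)$, which is used only by flow that starts or ends at $u$.

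Put $\beta'=48b^2\beta$, and keep weights $\omega_j$, initially 1. In each step, give resource $j$ the price $\beta'\omega_j/(c_j\sum_{j'}\omega_{j'})$. Round the prices up to a dyadic grid of spacing $n^{-O(1)}$, so that the rounded prices $z_j$ satisfy $\sum c_jz_j\le2\beta'$. For each commodity separately, compute a flow within the full capacities that maximizes its *profit*, the reward minus the price. After scaling, this is a minimum-cost flow problem with polynomially bounded integer data.

Suppose the profits sum to at most $\beta'$. By linear programming duality, each commodity has non-negative surcharges on the resources, whose capacity-weighted sum is its profit, such that each of its source-sink paths costs at least its reward at the surcharged prices. Add all surcharges to $z$, and read the result as $\ell$ on edges and $p$ on vertices. By the second property we obtain outcome 2, with total at most $3\beta'$. So we take $\kappa=144b^2$.

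Otherwise the total reward of the $Q$ flows exceeds both $\beta'$ and their total price. Scale them down to total reward $\beta'$, so that their price is at most $\beta'$. Let $x_j\in[0,Q]$ be the resulting load on $j$ divided by $c_j$. The price bound gives $\sum\omega_jx_j\le\sum\omega_j$. Multiply each $\omega_j$ by $1+x_j/Q\ge2^{x_j/Q}$. The sum of the weights grows by a factor of at most $e^{1/Q}$.

After $N=Q\lceil\ln m_H\rceil$ such steps, the average $\bar x_j$ satisfies $2^{N\bar x_j/Q}\le m_He^{N/Q}$, and so $\bar x_j<3$. One third of the average flow is therefore feasible, and its reward is $16b^2\beta$.

Decompose each of the $NQ$ flows into $O(m_H)$ paths, recording only endpoints and values. This takes near-linear time per flow with dynamic trees [25]. Let $F_{uv}$ be the amount that the feasible flow sends between $u$ and $v$. Feasibility and the first property give outcome 1. ∎

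### Separating the Vectors

We round the lengths by taking Lipschitz envelopes of Gaussian projections. An envelope may lie far above its projection, but the difference fluctuates very little.

**Lemma 7 (Labeling).** *Let $C$ be a set of at most $n$ points with a pseudometric $d$, possibly taking the value $\infty$. Let unit vectors $\hat y_u$ satisfy $\|\hat y_u-\hat y_v\|\le2\delta$ whenever $d(u,v)<1$. Let $\gamma>0$, let the integer $K$ exceed a sufficiently large absolute constant $K_0$, and put $t=2\sqrt{\ln K}$ and $L=\sqrt{8\ln(2K^2n)}$. Draw standard Gaussian vectors $g_1,\dots,g_K$ and define*
$$f_i(u)=\max_{v\in C}\big(\langle g_i,\hat y_v\rangle-L\,d(u,v)\big).$$
*Give $u$ the label $i$ if $f_i(u)\ge f_j(u)+\gamma$ for all $j\ne i$. Then:*

1. *Points with different labels are at distance at least $\gamma/L$.*
2. *Each point is unlabeled with probability at most $2\gamma(1+t)+2/K$.*
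3. *If $\|\hat y_u-\hat y_v\|>0.1$, then $u$ and $v$ get the same label with probability at most $K^{-0.001}$.*

*Proof.* The function $f_i-f_j$ is $2L$-Lipschitz, and it differs by at least $2\gamma$ between points labeled $i$ and $j$. This proves part 1.

Except with probability $1/K$, all $|\langle g_i,\hat y_v\rangle|$ are below $L/2$. Then no $v$ with $d(u,v)\ge1$ can beat $u$ itself in the maximum, so $f_i(u)=f^u(g_i)$, where
$$f^u(g)=\max_{v:\,d(u,v)<1}\big(\langle g,\hat y_v\rangle-L\,d(u,v)\big).$$
We analyze the labels defined by the functions $f^u$ and add $1/K$ to each failure probability.

For part 2, put $z_i=\langle g_i,\hat y_u\rangle$. Condition on the other vectors $g_j$ and on the component of $g_i$ orthogonal to $\hat y_u$. Then $f^u(g_i)$ is a continuous function of $z_i$ with slope at least $1-2\delta^2\ge1/2$. So $i$ has the largest value exactly when $z_i$ is at least some threshold $z^*$, and its margin is below $\gamma$ only if $z_i\le z^*+2\gamma$.

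The normal density at a point $z\le t$ is at most $1+t$ times the upper tail probability at $z$. Hence, conditionally,
$$\Pr\big[z^*\le z_i\le\min(z^*+2\gamma,t)\big]\le2\gamma(1+t)\Pr[z_i\ge z^*].$$
Remove the conditioning and sum over $i$. The probabilities on the right sum to 1, because ties have probability 0. Finally, some $z_i$ exceeds $t$ with probability at most $1/K$. This proves part 2.

For part 3, the function $g\mapsto f^u(g)-\langle g,\hat y_u\rangle$ is a maximum of affine functions with gradients $\hat y_v-\hat y_u$, so it is $2\delta$-Lipschitz. By Gaussian concentration, it deviates from its mean by more than $2\delta t$ with probability at most $2e^{-t^2/2}=2K^{-2}$. Thus, except with probability $2/K$, a label $i$ of $u$ satisfies $z_i\ge\max_jz_j-4\delta t$.

Let $t_0=\sqrt{2\ln K}$. For $K\ge K_0$ we have $\max_jz_j\ge(1-\delta)t_0$ except with probability $1/K$, and then $z_i\ge(1-7\delta)t_0$. The same argument applies to $v$. So except with probability $7/K$ in total, a common label $i$ satisfies
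$$\langle g_i,\hat y_u+\hat y_v\rangle\ge2(1-7\delta)t_0.$$
Since $\|\hat y_u+\hat y_v\|^2\le3.99$, such an $i$ exists with probability at most
$$K^{1-4(1-7\delta)^2/3.99}\le K^{-0.0011}.$$
For $K\ge K_0$ we have $K^{-0.0011}+7/K\le K^{-0.001}$. ∎

### Finding the Sets

**Lemma 8 (Rounding).** *Suppose that the vectors satisfy Lemma 5, that $0.96k\le\nu(V)\le1.01k$, and that the flow step has outcome 2. Then in time $m_Hk^\varepsilon\operatorname{polylog}n$ we find w.h.p. more than $3k/4$ disjoint sets of conductance at most $\alpha_k\phi$.*

*Proof.* Let $U$ consist of the vertices with $\nu(u)\ge1/(100n)$ and $p_u\le\delta^2\|y_u\|^2/4$. The other vertices have mass at most $0.01+4\kappa\beta/(\Lambda\phi\delta^2)\le0.02k$. Hence $\nu(U)\ge0.94k$.

For $u,v\in U$ put $\mu_{uv}=\max(\|y_u\|,\|y_v\|)$, and note that $\delta\mu_{uv}\ge\zeta$. If $\|y_u-y_v\|\ge\delta\mu_{uv}$, outcome 2 gives $\operatorname{dist}_\ell(u,v)\ge\delta^2\mu_{uv}^2/2$. Multiply all lengths by $2/\delta^2$. Now $\sum w_e\ell_e=O_\varepsilon(\phi k)$, and for $u,v\in U$,
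$$\operatorname{dist}_\ell(u,v)<\mu_{uv}^2\quad\Longrightarrow\quad\|y_u-y_v\|<\delta\mu_{uv}.\tag{4}$$

*Buckets.* Choose $\xi\in[0,1)$ uniformly, and put $u\in U$ into bucket $\lfloor\log_2\|y_u\|^2+\xi\rfloor$. There are $O(\log n)$ buckets. Discard $u$ if $\log_2\|y_u\|^2+\xi$ is within $0.005$ of an integer, which has probability $0.01$. Remaining vertices in different buckets have norms that differ by more than $\delta\mu_{uv}$. By (4), their distance is at least $\mu_{uv}^2$.

*Groups.* In a bucket whose squared norms lie in $[a,2a)$, let $d=\operatorname{dist}_\ell/a$. The hypothesis of Lemma 7 follows from (4) and the inequality $\|\hat y_u-\hat y_v\|\le2\|y_u-y_v\|/\mu_{uv}$. Apply that lemma $J$ times independently, with
$$J=\lceil13000/\varepsilon\rceil,\qquad K=\lceil K_0+400J+k^\varepsilon\rceil,\qquad\gamma=\frac1{400J(1+t)}.$$
Each function $f_i$ takes one run of Dijkstra's algorithm on $H$. Discard every vertex that is unlabeled in some repetition. This happens to a given vertex with probability at most $0.01$.

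A *group* consists of the remaining vertices that share a bucket and all $J$ labels. Vertices in different groups satisfy
$$\operatorname{dist}_\ell(u,v)\ge\Delta\mu_{uv}^2,\qquad\text{where }\Delta=\frac\gamma{2L}=\Omega_\varepsilon\Big(\frac1{\sqrt{\log n\log k}}\Big).\tag{5}$$

A vertex $v$ with $\|\hat y_u-\hat y_v\|>0.1$ joins the group of $u$ with probability at most $K^{-J/1000}\le k^{-13}\le1/(4096k)$. By Markov's inequality, such vertices contribute mass above $0.05$ with probability at most $0.01$. All other vertices contribute at most $1.05$ by Lemma 5.

Discard all groups of mass above $1.1$. Altogether, each vertex of $U$ is discarded with probability at most $0.03$. So with probability at least $1/2$ the remaining groups have total mass at least $0.87k$. We repeat the construction until they do, which takes $O(\log n)$ attempts w.h.p.

*Sweep cuts.* For each remaining group $S$, define on all of $V$
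$$h_S(v)=\max\Big(0,\ \max_{u\in S}\big(\|y_u\|^2-2\operatorname{dist}_\ell(u,v)/\Delta\big)\Big).$$
By (5) these functions have disjoint supports, so one run of Dijkstra's algorithm computes all of them. Each is $(2/\Delta)$-Lipschitz and satisfies $\sum_v\operatorname{vol}(v)h_S(v)\ge\nu(S)$.

Put $\Gamma_S=\sum_{\{u,v\}}w_{uv}|h_S(u)-h_S(v)|$. An edge meets at most two supports, so
$$\Gamma:=\sum_S\Gamma_S\le\frac4\Delta\sum_ew_e\ell_e=O_\varepsilon(\phi k/\Delta).$$
The groups with $\Gamma_S>25\Gamma\nu(S)/k$ have total mass at most $0.04k$. Hence there are at least $0.83k/1.1>3k/4$ other groups. For each of them, integrating over $x\ge0$ shows that some non-empty level set $\{h_S>x\}$ has conductance at most $\Gamma_S/\nu(S)\le25\Gamma/k\le\alpha_k\phi$. We find these sets by sorting. ∎

### Iterations

We measure progress by the potential
$$\Psi=ks-\ln\det(I+e^{sI-M}).$$
Its derivative with respect to $s$ is $k-\operatorname{tr}W$. The next claim, proved in Section A.1, describes the effect of a demand graph.

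**Claim 1.** *Adding a matrix $B$ with $0\preceq B\preceq I$ to $M$ increases $\Psi$ by at least $\operatorname{tr}(WB)/2$.*

*Proof of Theorem 2.* The degree bound in Lemma 6 gives $0\preceq B_F\preceq I$. Thus $0\preceq M\preceq TI$ throughout.

We check that $\operatorname{tr}W\le k$ at all times. This holds initially, and adding $B_F$ can only lower the trace. We raise $s$ only when $\nu(V)<0.96k$, in which case $\operatorname{tr}W\le0.97k$ by Lemma 5. A raise multiplies the trace by at most $e^{0.01}$.

It follows that raising $s$ never decreases $\Psi$, and that $0.96k\le\nu(V)\le1.01k$ at each flow step. So if a flow step returns lengths, Lemma 8 gives case 2 of the theorem.

Once $s\ge T+4$ we have $\operatorname{tr}W\ge0.98|V|\ge0.98k$, and no further raise occurs. Hence there are $O(\log n)$ embeddings and flow steps. Lemmas 5, 6 and 8 give the time bound.

Finally, suppose that all $T$ flow steps return demand graphs. By Lemmas 5 and 6, each has $\operatorname{tr}(WB_F)\ge2k/\Lambda$. The initial potential is at least $-k\ln n-1$, so by Claim 1 the final potential satisfies
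$$\Psi\ge\frac{Tk}\Lambda-k\ln n-1>\frac{Tk}{2\Lambda}.$$
Since $\ln(1+e^x)\ge\max(x,0)$, the potential is at most the sum of the $k$ smallest eigenvalues of $M$.

Suppose there were disjoint sets $X_1,\dots,X_k$ of conductance at most $\phi$. The vectors $\chi_i=D^{1/2}\mathbf 1_{X_i}/\sqrt{\operatorname{vol}(X_i)}$ are orthonormal, and for each demand graph
$$\chi_i^\top B_F\chi_i=\frac{\partial_F(X_i)}{2\Lambda\phi\operatorname{vol}(X_i)}\le\frac1{2\Lambda}.$$
By Ky Fan's minimum principle, the $k$ smallest eigenvalues of $M$ would sum to at most $Tk/(2\Lambda)$. This is a contradiction, so the report $\rho_k(H)>\phi$ is correct. ∎

### A.1 Deferred Proofs

*Proof of Lemma 5.* The function $(1+e^{z-s})^{-1/2}$ is analytic and bounded by 1 on the strip $|\operatorname{Im}z|\le\pi/2$. By Bernstein's theorem, its Chebyshev interpolant of degree $O(T\log(T/\xi))$ has error at most $\xi$ on $[0,T]$. After a slight rescaling we obtain a polynomial $P$ in $M$, of polylogarithmic degree, with
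$$\|P\|\le1,\qquad\|P^2-W\|\le\frac1{1000\Lambda n}.$$

Put $x_u=Pe_u/\sqrt{\operatorname{vol}(u)}$. Then $\|x_u\|\le1$ and
$$\sum_u\operatorname{vol}(u)x_ux_u^\top=P^2\preceq I,\qquad\sum F_{uv}\|x_u-x_v\|^2=2\Lambda\phi\operatorname{tr}(P^2B_F).$$
Let $y_u=\Pi x_u$ for a scaled Gaussian matrix $\Pi$ with $O(\log n)$ rows. We compute these vectors by applying $P$ to each row of $\Pi$. By the Johnson–Lindenstrauss lemma, w.h.p. $\Pi$ preserves the squared lengths of all $x_u$, $x_u-x_v$ and $\hat x_u-\hat x_v$ within a factor $1\pm0.001$. This gives the norm bound and part 1. It also gives part 3, since $\operatorname{tr}B_F\le n$.

For part 2, note that $\|\hat y_u-\Pi\hat x_u\|\le0.001$. So $\|\hat y_u-\hat y_v\|\le0.1$ implies $\|\hat x_u-\hat x_v\|\le0.11$, and hence $\langle\hat x_u,\hat x_v\rangle\ge0.99$. Since $\sum_v\operatorname{vol}(v)\langle x_v,\hat x_u\rangle^2\le1$, these vertices have mass at most $1.001/0.99^2<1.05$. ∎

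*Proof of Claim 1.* Put $C=sI-M$. For any square matrix $X$, the determinant $\det(I+X)$ is the sum of the traces of the exterior powers $\wedge^jX$. Moreover $\wedge^je^C=e^{C^{(j)}}$, where the map $C\mapsto C^{(j)}$ is linear and preserves symmetry.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$. Applying it in each exterior power gives
$$\det(I+e^{C-B})\le\det(I+e^Ce^{-B})=\det(I+e^C)\,\det\big(I-W(I-e^{-B})\big).$$
The matrix $W(I-e^{-B})$ is similar to $W^{1/2}(I-e^{-B})W^{1/2}$, so its eigenvalues lie in $[0,1)$. The last determinant is therefore at most $\exp\big(-\operatorname{tr}(W(I-e^{-B}))\big)$. The claim follows from $I-e^{-B}\succeq B/2$. ∎
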